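# Communication Channels for Robust Exact Dynamic Consensus of High Order: A Cut Condition and an Exact Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much communication a network needs to track an average exactly when the initial state is uncertain and the agents read all their variables with small errors. We consider finite-dimensional, time-invariant, continuous-time protocols, possibly discontinuous, whose states stay bounded under constant inputs. For any fixed set of scalar channels, directed or not, we give a cut condition that is necessary for a semialgebraic protocol to average even constant inputs robustly. Under the same condition, a sliding-mode protocol designed for these channels recovers the average and its first $m$ derivatives in finite time, from any initial state, for inputs with a known bound on the $(m+1)$-th derivative. For broadcast on a connected undirected graph with $n$ agents, the least total number of scalars is exactly $n-1+\gamma_w$, where $\gamma_w$ is the weakly connected domination number. This count does not need the semialgebraic assumption.

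## 1 Introduction

In dynamic average consensus, each agent measures a time-varying signal and estimates the average of all the signals by exchanging variables with its neighbors [4]. The number of exchanged variables is one of the main criteria by which protocols are compared.

For linear protocols, this number is tied to robustness. The usual one-variable estimators need a special initialization [4]. The proportional-integral estimator [5] avoids it by sending two variables. The one-variable methods of [6] avoid it by letting a state grow without bound, a trade-off that [6] describes as fundamental for methods with a single Laplacian. First-order sliding modes add exact tracking of inputs with bounded derivatives [7, 8], and EDCHO [2] extends exactness to any order. REDCHO [1] appears to escape the trade-off: it is exact at any order, needs no special initialization, has bounded states and sends one scalar per agent. Its convergence was recently shown to be global for suitable parameters [3].

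These guarantees require the two ends of each link to evaluate a discontinuous function with exactly opposite results. Example 1 below shows that an arbitrarily small offset or delay on the links gives REDCHO a bias that does not vanish with the perturbation. It is therefore natural to ask which communication resources allow *some* protocol to be both exact and robust. Known lower bounds for averaging concern other resources, such as time [9] or accuracy in open networks [10]. Bounds on the number of real messages [11, 12, 13] concern static schemes with regular message maps. To our knowledge, the question has not been answered for nonlinear dynamic protocols.

We give two answers, both for the finite-dimensional, time-invariant protocols and the robustness notion of Section 2.

- Theorem 1 characterizes the sets of channels that support a robust semialgebraic protocol. This class contains the linear and sliding-mode protocols above. Exact tracking of any order turns out to need no more channels than averaging constants.
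- Theorem 2 gives the least total number of broadcast scalars on every connected undirected graph. Its lower bound allows arbitrary locally bounded Borel vector fields.

The lower bounds combine the crossing argument of mechanism design and proof labeling [12, 13, 14], the link between measurement errors and convexified dynamics [15], the degree of a dissipative field [16], and Nöbeling's projection argument [17]. The protocol uses flow variables as in [8] and arranges Levant differentiators [21] in a hierarchy of gains, in the spirit of [18, 19]. It tracks the solution of any invertible linear system with decentralized scalar loops, without the positivity condition of [3]. For constant inputs, linear loops with this property follow from [20].

### 1.1 Notation

The agents are $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, and $K^c=\mathcal V\setminus K$. A *cut* is a nonempty proper subset of $\mathcal V$. The vector of ones is $\mathbf 1$, and $\bar u=\mathbf 1^Tu/n$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality. A *box* is a product of nondegenerate compact intervals. We write $\lceil a\rfloor^\alpha=|a|^\alpha\operatorname{sign}(a)$ and $\lceil a\rfloor^0=\operatorname{sign}(a)$, with $\lceil0\rfloor^0=[-1,1]$ in differential inclusions. For a given order $m\geq 0$, let $\alpha_\mu=(m-\mu)/(m+1)$.

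## 2 Problem statement

An *architecture* is a set $\mathcal C$ of $N$ channels. Channel $c$ carries one real signal $s_c$. It is written by its owner $o(c)$ and heard by an audience $A_c\subseteq\mathcal V$ containing $o(c)$. Agent $i$ owns $q_i$ channels. In a *broadcast architecture* on a graph $\mathcal G$, each audience consists of the owner and its neighbors. Audiences of size two describe directed point-to-point links.

A channel is *internal* to $K$ if $A_c\subseteq K$, and it *crosses* $K$ if $A_c$ meets both $K$ and $K^c$. It *leaves* $K$ if it crosses $K$ and its owner is in $K$. The number of channels leaving $K$ is $\operatorname{out}(K)$.

Agent $i$ has a state $x_i\in\mathbb R^{d_i}$, $d_i\ge1$, and an input $u_i\in\mathbb R$. Its *view* $\xi_i$ lists $x_i$, $u_i$ and the channels that it hears from other agents. A *protocol* is a system

$$
\dot x_i=f_i(\xi_i),\qquad s_c=g_c(\xi_{o(c)}),\qquad y_i=h_i(\xi_i),\tag{1}
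$$

where $f_i$ is Borel and locally bounded, and $g_c,h_i$ are continuous. Algebraic loops are excluded: in some ordering of the channels, each $g_c$ depends on no channel other than earlier ones. Hence (1) defines continuous maps $s=S(x,u)$ and $\xi_i=\Xi_i(x,u)$. The protocol is *semialgebraic* if all $f_i,g_c,h_i$ are. Agents may run different laws, designed with knowledge of the architecture.

An *$\varepsilon$-solution* is a locally absolutely continuous solution of (1) in which each view $\xi_i(t)$ is replaced by a measurable *reading* $\hat\xi_i(t)$ with $|\hat\xi_i(t)-\xi_i(t)|\le\varepsilon$. The errors may affect the received signals, the input and the agent's own state.

The lower bounds assume only the following property, which is local and concerns constant inputs.

**Definition 1 (Robust averaging).** A protocol *averages robustly* if there are a box $U$ of inputs, boxes of states $\Omega^-\subset\operatorname{int}\Omega$ and $\Omega\subseteq\Omega^+$, constants $T,\varepsilon_0>0$, and a function $\omega$ with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that the following holds. For every constant $u\in U$ and $0<\varepsilon\le\varepsilon_0$, every $\varepsilon$-solution with $x(0)\in\Omega$ satisfies:

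- **(R1)** On its interval of definition, $x(t)\in\Omega^+$, and $x(t)\in\Omega^-$ for $t\ge T$.
- **(R2)** If it is defined for all $t\ge0$, then $\limsup_{t\to\infty}|y_i(t)-\bar u|\le\omega(\varepsilon)$ for all $i$.

The protocol that we construct has a much stronger property.

**Assumption 1.** Each $u_i^{(m)}$ is locally absolutely continuous, and $|u_i^{(m+1)}|\le L$ almost everywhere for a known $L>0$.

**Definition 2 (Strongly robust exact dynamic consensus).** A protocol with outputs $y_{i,0}=y_i,y_{i,1},\dots,y_{i,m}$ achieves *strongly robust EDC of order $m$* if it averages robustly and there is $C>0$ with the following property. For all inputs satisfying Assumption 1 and every initial state there is $T'$ such that, for each $\varepsilon\in[0,1]$, every $\varepsilon$-solution is bounded on bounded time intervals and

$$
|y_{i,\mu}(t)-\bar u^{(\mu)}(t)|\le C\varepsilon^{\frac{m+1-\mu}{m+1}},\qquad t\ge T',\quad 0\le\mu\le m,\quad i\in\mathcal V.\tag{2}
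$$

The same must hold for all Filippov solutions under measurable reading errors of size at most $\varepsilon$.

For $\varepsilon=0$, (2) is exact tracking in finite time. The exponents are those of a single robust exact differentiator [21].

**Remark 1.** Assumption 1 differs from the assumption in [1]. It allows unbounded differences between the inputs, but it bounds $\bar u^{(m+1)}$. The agents in [1] also use derivatives of their inputs. Allowing this would not affect our lower bounds, where those derivatives vanish, and our protocol does not use them.

## 3 The cut condition and the protocol

For $B\subseteq\mathcal C$, let $B[K]$ be the set of channels of $B$ that are internal to $K$. An architecture satisfies the *cut condition* if some set $B$ of $n-1$ channels obeys

$$
1\le |K|-|B[K]|\le\operatorname{out}(K)\qquad\text{for every cut }K.\tag{3}
$$

For point-to-point links, (3) says that $B$ is a spanning tree and that every cut sends out at least as many scalars as the number of components it induces in that tree.

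The main result, stated in Section 7, is that (3) decides solvability for semialgebraic protocols. We first show how it yields a protocol.

**Lemma 1.** Let (3) hold and put $Y=\mathcal C\setminus B$.

(a) One can choose two agents in each $A_c$, $c\in B$, so that these pairs are the edges of a spanning tree $\mathcal T$ on $\mathcal V$.

(b) The bipartite graph joining $i\in\mathcal V$ to $c\in Y$ whenever $i\in A_c$ has a spanning tree $\mathcal T'$ in which each agent $i$ has degree $q_i$.

*Proof.* We apply Rado's theorem (Proposition 2) to graphic matroids. Part (a) goes back to [26].

(a) For $B'\subseteq B$, join all pairs of agents that lie in a common audience of $B'$. The resulting graph on $\mathcal V$ has rank $\sum_K(|K|-1)$, summed over its components. Each channel of $B'$ is internal to a component. Since $|B[K]|\le|K|-1$, also for $K=\mathcal V$, the rank is at least $|B'|$.

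(b) Take $q_i$ copies of the set of edges at agent $i$. Let $Y(K)$ be the set of channels of $Y$ heard in $K$. Splitting into components as in (a), Rado's condition reduces to
$$|K|+|Y(K)|-1\ge\sum_{i\in K}q_i\qquad\text{for all }K\neq\emptyset .$$
There are $\sum_{i\in K^c}q_i-\operatorname{out}(K^c)$ channels internal to $K^c$. Hence
$$
|Y(K)|=N-n+1-\sum_{i\in K^c}q_i+\operatorname{out}(K^c)+|B[K^c]|\ \ge\ \sum_{i\in K}q_i-n+1+|K^c|
$$
by (3), or trivially if $K^c=\emptyset$. This is the required inequality. The forest obtained has $N=n+|Y|-1$ edges, so it is a spanning tree. ∎

Let $D$ be an oriented incidence matrix of $\mathcal T$, with columns indexed by $B$. Consider the equations

$$
y_i+(Ds_B)_i=u_i\quad(i\in\mathcal V),\qquad s_c-y_i=0\quad((i,c)\in\mathcal T').\tag{4}
$$

Assign to agent $i$ the $q_i+1$ equations that carry its index. They involve only its own variables and channels that it hears. Agent $i$ also owns $q_i+1$ unknowns, namely its channels and $y_i$. We can thus write (4) as $Ja=Pu$, where $a\in\mathbb R^p$ lists all $p=N+n$ unknowns, and the $j$-th equation and the $j$-th unknown belong to the same agent.

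An equation need not contain the unknown paired with it, so $J$ may have zeros on its diagonal. To deal with this, we double the unknowns.

**Lemma 2.** The matrix $J$ is invertible, and the solution of (4) has $y_i=\bar u$ for all $i$. Moreover, for all but finitely many $\kappa\in\mathbb R$, all leading principal minors of
$$
\hat J=\begin{bmatrix}I+\kappa J&-I\\ J&0\end{bmatrix}
$$
are nonzero.

*Proof.* Since $\mathcal T'$ is connected, (4) forces all $y_i$ and all $s_c$, $c\in Y$, to be equal. Their value is $\bar u$ because $\mathbf 1^TD=0$. If $u=0$, then also $Ds_B=0$, so $s_B=0$. Thus $J$ is invertible.

The leading minors of $I+\kappa J$ are polynomials in $\kappa$ that equal $1$ at $\kappa=0$. Each remaining leading minor of $\hat J$ is $\det(I+\kappa J)$ times a leading minor of the Schur complement $J(I+\kappa J)^{-1}=(J^{-1}+\kappa I)^{-1}$. These are nonzero rational functions of $\kappa$, since $\kappa(J^{-1}+\kappa I)^{-1}\to I$ as $\kappa\to\infty$. ∎

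Fix such a $\kappa$. Gaussian elimination gives an invertible diagonal matrix $\Delta$ with $\Delta\hat J=M_-M_+$, where $M_-$ is lower triangular, $M_+$ is upper triangular, and both have unit diagonal. Give each $a_j$ a private companion $a_j'$, held by the same agent. Put $w_0=(a,a')\in\mathbb R^{2p}$ and

$$
\sigma=\Delta\begin{bmatrix}a-a'+\kappa(Ja-Pu)\\ Ja-Pu\end{bmatrix}=M_-M_+(w_0-w^*),\qquad w^*=\begin{bmatrix}J^{-1}Pu\\J^{-1}Pu\end{bmatrix}.\tag{5}
$$

The agent that holds $w_{j,0}$, the $j$-th entry of $w_0$, can compute $\sigma_j$ from its view. It runs

$$
\dot w_{j,\mu}=w_{j,\mu+1}-k_\mu\theta_j^{\mu+1}\lceil\sigma_j\rfloor^{\alpha_\mu},\qquad 0\le\mu\le m,\tag{6}
$$

with $w_{j,m+1}=0$ and $\theta_j=\theta^{2p+1-j}$. Here $k_0,\dots,k_m$ are the differentiator gains of Proposition 1, and $\theta\ge1$ is a design parameter. If $a_j$ is the unknown $s_c$, the agent writes $w_{j,0}$ on channel $c$. If $a_j$ is the unknown $y_i$, it outputs $y_{i,\mu}=w_{j,\mu}$. This is a semialgebraic protocol of the form (1).

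## 4 Towards necessity of the cut condition

Throughout Sections 4 and 5, we fix a protocol that averages robustly. We do not assume that its states or messages converge. Instead, we show that it must have many rest points.

Let $F_i^\delta(\xi)$ be the closed convex hull of $\{f_i(\xi'):|\xi'-\xi|\le\delta\}$. The set of *rest points* is
$$
E=\{(x,u)\in\Omega\times U:\ 0\in F_i^\delta(\Xi_i(x,u))\text{ for all }i\text{ and all }\delta>0\}.
$$
It is compact, because $F_i^{\delta/2}(\xi')\subseteq F_i^\delta(\xi)$ whenever $|\xi'-\xi|\le\delta/2$. The convexification is taken for each agent separately. The next lemma, a network version of a classical fact [15], shows that reading errors can reproduce it.

**Lemma 3.** For every compact set $Q$ of states and every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $u\in U$, and let $\tilde x$ be a locally absolutely continuous curve in $Q$ with $\dot{\tilde x}_i\in F_i^\delta(\Xi_i(\tilde x,u))$ almost everywhere for all $i$. Then there is an $\varepsilon$-solution on the same time interval with
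$$x(0)=\tilde x(0),\qquad |x-\tilde x|\le\varepsilon,\qquad |\hat\xi_i-\Xi_i(\tilde x,u)|\le\varepsilon .$$

*Proof.* Let $\delta\le1$, and let $M\ge1$ bound every $|f_i|$ within distance $2$ of $\Xi_i(Q\times U)$. Divide time into intervals $[t_l,t_{l+1})$, $l\ge1$, of length at most $\delta/M$, on which each $\Xi_i(\tilde x,u)$ varies by at most $\delta$.

The mean of $\dot{\tilde x}_i$ over the $l$-th interval lies in $F_i^{2\delta}(\Xi_i(\tilde x(t_l),u))$. It is therefore within $2^{-l}\delta$ of a finite convex combination of values of $f_i$, taken at points within $2\delta$ of $\Xi_i(\tilde x(t_l),u)$. Use these points as the readings $\hat\xi_i$ on the corresponding fractions of the interval, and define $x_i$ by integration.

Then $|x_i-\tilde x_i|\le3\delta$ and $|\hat\xi_i-\Xi_i(\tilde x,u)|\le3\delta$. By uniform continuity, the channel values $g_c(\hat\xi_{o(c)})$ differ from $S_c(\tilde x,u)$ by an amount that tends uniformly to zero with $\delta$. The true views are thus uniformly close to $\Xi_i(\tilde x,u)$, and hence to the readings. ∎

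**Lemma 4.**

(a) If $(x,u)\in E$, then $x\in\Omega^-$ and $h_i(\Xi_i(x,u))=\bar u$ for all $i$.

(b) Let $K$ be a cut, and let $(x,u),(x',u')\in E$ give equal values to every channel crossing $K$. Then $\bar u=\bar u'$ and $\sum_{i\in K}u_i=\sum_{i\in K}u_i'$.

*Proof.* For (a), apply Lemma 3 to the constant curve $\tilde x=x$, use (R1) and (R2), and let $\varepsilon\to0$.

For (b), form $(x'',u'')\in\Omega\times U$ from the primed states and inputs on $K$ and the unprimed ones on $K^c$. Form $s''$ in the same way, according to the owner of each channel. Since the crossing channels agree, each agent of $K$ has its primed view and each agent of $K^c$ has its unprimed view. Hence $s''$ solves the channel equations in (1), so $s''=S(x'',u'')$ and $(x'',u'')\in E$.

By (a), an agent of $K$ gives $\bar u''=\bar u'$, and an agent of $K^c$ gives $\bar u''=\bar u$. Both claims follow. ∎

An *approximation* is a family of continuous fields $f^\delta$ on $\Omega\times U$, defined for small $\delta>0$, such that
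$$\operatorname{dist}\big(f_i^\delta(x,u),F_i^\delta(\Xi_i(x,u))\big)\le\delta\qquad\text{for all }i,x,u.$$
Its *limit set* $E^0$ consists of the accumulation points of zeros of $f^\delta$ as $\delta\to0$. The definition of $E$ gives $E^0\subseteq E$.

**Lemma 5.** Approximations exist, and each has the following property. Let $H\subset U$ be a closed ball, with center $u^0$ and radius $R$, of an affine subspace $\mathcal A\subseteq\mathbb R^n$. Let $G:\Omega\times H\to\mathcal A$ be continuous, with $|G(x,u)-u|<R/2$ on $E\cap(\Omega\times H)$. Then $G(E^0\cap(\Omega\times H))$ contains every $v\in\mathcal A$ with $|v-u^0|<R/2$.

*Proof.* Let $Q$ be the closed $1$-neighborhood of $\Omega^+$. Convolving each $f_i\circ\Xi_i$ with a smooth probability kernel of small support gives a smooth field $\check f^\delta$ with $\check f_i^\delta\in F_i^\delta\circ\Xi_i$ on $Q\times U$. This is an approximation.

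Let $\phi_t$ be the flow of $\check f^\delta(\cdot,u^0)$. Apply Lemma 3 with $\varepsilon<\min\{1,\varepsilon_0,\operatorname{dist}(\Omega^-,\partial\Omega)\}$. By (R1), for small $\delta$ the trajectories starting in $\Omega$ never reach $\partial Q$, and they lie in $\operatorname{int}\Omega$ for $t\ge T$. In particular, no point of $\partial\Omega$ is fixed or periodic. The maps $(x-\phi_t(x))/t$, $0<t\le T$, extended by $-\check f^\delta(x,u^0)$ at $t=0$, therefore form a homotopy without zeros on $\partial\Omega$. Since $\phi_T(\Omega)\subset\operatorname{int}\Omega$ and $\Omega$ is convex, their Brouwer degree on $\Omega$ is $1$.

Now let $f^\delta$ be any approximation. Zeros of convex combinations of $f^\delta$ and $\check f^\delta$ accumulate only in $E\subseteq\Omega^-\times U$. Hence, for small $\delta$:

- $-f^\delta(\cdot,u^0)$ also has degree $1$ on $\Omega$;
- every zero of $f^\delta$ in $\Omega\times H$ has $x\in\operatorname{int}\Omega$ and $|G(x,u)-u|<R/2$.

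Consider the map $(-f^\delta(x,u),\,G(x,u)-v)$ on $\Omega\times H$. First deform its second component linearly into $u-u^0$. At zeros of $f^\delta$ these two expressions differ by less than $R$, so no zero appears on the boundary. Next move the argument $u$ of $f^\delta$ linearly to $u^0$. Zeros now require $u=u^0$ and are again interior.

The final map is a product of degree $1$. Thus $f^\delta=0$ and $G=v$ have a common solution. Letting $\delta\to0$ along a convergent subsequence completes the proof. ∎

## 5 Necessity of the channels

The first bound needs no further regularity. Its proof adapts Nöbeling's argument on coordinate projections [17].

**Lemma 6.** There is a set $B$ of $n-1$ channels such that every cut is crossed by a channel outside $B$.

*Proof.* By Lemma 4(b) with $K=\{i\}$, the input $u$ is a function of $s$ on $S(E)$. This function is continuous because $E$ is compact. Choose $u^0$ and $R>0$ so that the balls
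$$H_\lambda=\{u^0+\lambda\mathbf 1+v:\ v\perp\mathbf 1,\ |v|\le R\},\qquad |\lambda|\le R,$$
lie in $U$. Put $Z_\lambda=S(E\cap(\Omega\times H_\lambda))\subset\mathbb R^N$.

We claim that, for each $\lambda$, the projection of $Z_\lambda$ onto some $n-1$ coordinates has nonempty interior. Suppose not. Choose a polynomial map $\varphi$ from $\mathbb R^N$ into the hyperplane of $H_\lambda$ that approximates $u$ on $Z_\lambda$ with error less than $R/4$. Choose $\tau>0$ so that $|\varphi(s')-\varphi(s)|<R/4$ whenever $s\in Z_\lambda$ and $\max_c|s'_c-s_c|\le\tau$.

All projections of $Z_\lambda$ onto $n-1$ coordinates are compact and nowhere dense, so their sums with $\tau\mathbb Z^{n-1}$ are closed and nowhere dense. Hence there is $b\in\mathbb R^N$ such that each $s\in Z_\lambda$ has at most $n-2$ coordinates with $s_c\in b_c+\tau\mathbb Z$. By compactness, there is $\tau'\in(0,\tau/2)$ such that each $s\in Z_\lambda$ has at most $n-2$ coordinates within $\tau'$ of these grids.

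Define $\chi_c:\mathbb R\to\mathbb R$ as follows. On each interval of points at distance at least $\tau'$ from $b_c+\tau\mathbb Z$, it equals the midpoint of that interval. In between, it interpolates linearly. The continuous map $\chi=(\chi_c)_c$ moves each coordinate by at most $\tau$, and it sends $Z_\lambda$ into a countable union of affine subspaces of dimension at most $n-2$.

Thus $\varphi(\chi(Z_\lambda))$ has measure zero in the hyperplane of $H_\lambda$. But Lemma 5, applied to $G=\varphi\circ\chi\circ S$, shows that this set contains a ball of that hyperplane. This proves the claim.

There are uncountably many $\lambda$, finitely many sets of coordinates, and countably many rational points. So there are $\lambda\ne\lambda'$ and a set $B$ of $n-1$ channels on which a point of $Z_\lambda$ agrees with a point of $Z_{\lambda'}$. The corresponding rest points have different averages. By Lemma 4(b), every cut is crossed by a channel on which they differ, and that channel is outside $B$. ∎

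Lemma 6 ignores the direction of the channels. For semialgebraic protocols, direction can be taken into account by counting the free variables that enter each group of agents.

**Lemma 7.** Let the protocol be semialgebraic. There are a nonempty open set $U'\subset U$ and rest points $(x(u),u)$, $u\in U'$, such that $\psi(u)=S(x(u),u)$ is $C^1$ and has the following property. For every cut $K$, the differentials $d\bar u$ and $d\psi_c$, with $c$ ranging over the channels heard in $K$, span a space of dimension at most $|K|+\operatorname{out}(K^c)$.

*Proof.* We use the facts in Proposition 3.

*Step 1: a semialgebraic regularization.* Let $\mathcal Z_i$ be the closure of the graph of $f_i$ over a closed ball containing $\Xi_i(\Omega\times U)$. Let $M$ bound every $|f_i|$ on the corresponding ball. Given $\xi$ and $\delta>0$, minimize
$$
\Big|\int v\,d\nu\Big|^2+\delta^{-3}\int|\xi'-\xi|\,d\nu
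$$
over probability measures $\nu$ on the points $(\xi',v)\in\mathcal Z_i$. Let $\tilde f_i^\delta(\xi)=\int v\,d\nu$ for a minimizer.

This value is unique by strict convexity, and hence continuous in $\xi$ by compactness. By Carathéodory's theorem, measures with at most $d_i+2$ atoms suffice, so it is semialgebraic in $(\xi,\delta)$. For $\xi\in\Xi_i(\Omega\times U)$, comparison with the point mass at $(\xi,f_i(\xi))$ shows that a minimizer has mass at most $M^2\delta^2$ on $\{|\xi'-\xi|\ge\delta\}$. For small $\delta$, therefore,
$$\operatorname{dist}(\tilde f_i^\delta(\xi),F_i^\delta(\xi))\le2M^3\delta^2\le\delta/2 .$$

*Step 2: a generic shift.* Let $\pi_K$ list the states and inputs of $K$ and the values of the channels leaving $K^c$. It has $\sum_{i\in K}d_i+e_K$ entries, where $e_K=|K|+\operatorname{out}(K^c)$. Since there are no algebraic loops, the views of the agents of $K$ and all channels heard in $K$ are semialgebraic functions of $\pi_K$.

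The map $\pi_K\mapsto(\tilde f_i^\delta(\xi_i))_{i\in K}$ has fibers of dimension at most $e_K$, except over a nowhere dense semialgebraic set of values. Choose a semialgebraic function $b(\delta)$ with $|b(\delta)|\le\delta/2$ such that $(b_i(\delta))_{i\in K}$ avoids this set for every cut $K$. Then $f_i^\delta=\tilde f_i^\delta\circ\Xi_i-b_i(\delta)$ is an approximation, and its limit set $E^0$ is semialgebraic.

*Step 3: dimension of the limit.* The set
$$\{(\pi_K,\delta):\ \delta>0,\ \tilde f_i^\delta(\xi_i)=b_i(\delta)\text{ for }i\in K\}$$
has dimension at most $e_K+1$. Its frontier contains $\pi_K(E^0)\times\{0\}$, so $\dim\pi_K(E^0)\le e_K$.

Lemma 5 with $G(x,u)=u$ shows that the projection of $E^0$ onto the inputs contains an open ball of $\mathbb R^n$. Choose a semialgebraic section $x(u)$ over this ball, and a smaller open ball $U'$ on which $\psi$ is $C^1$. On $E^0$, the average $\bar u$ is also a semialgebraic function of $\pi_K$, by Lemma 4(a). The map formed by $\bar u$ and the channels heard in $K$ therefore has an image of dimension at most $e_K$. This bounds the rank of its differential. ∎

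**Lemma 8.** If the protocol is semialgebraic, the architecture satisfies the cut condition.

*Proof.* Choose a point of $U'$ near which $d\psi_X$ has constant rank for every $X\subseteq\mathcal C$. Let $\ell_c$ be the restriction to $\mathbf 1^\perp$ of $d\psi_c$ at this point.

Let $\mathcal P$ be a partition of $\mathcal V$ with at least two parts, and let $X$ be the set of channels that cross some part. By Lemma 4(b), $\psi_X(u)$ determines the sum of the inputs over each part. By the constant rank theorem, every vector in $\ker d\psi_X$ is tangent to a curve on which $\psi_X$ is constant, so its sum over each part is zero. The kernel thus has dimension at most $n-|\mathcal P|$, and

$$
\operatorname{rank}\{\ell_c:c\in X\}\ge|\mathcal P|-1.\tag{7}
$$

This is also true, trivially, when $|\mathcal P|=1$.

Consider the pairs $(c,\{i,j\})$ with distinct $i,j\in A_c$. They carry two matroids: the graphic matroid of the edges $\{i,j\}$, with rank $r_1$, and the linear matroid of the functionals $\ell_c$, with rank $r_2$. Let $Z$ be a set of pairs, and let $\mathcal P$ be the partition of $\mathcal V$ into the components of its edges. Every channel crossing a part of $\mathcal P$ has a pair outside $Z$. By (7),
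$$r_1(Z)+r_2(Z^c)\ge(n-|\mathcal P|)+(|\mathcal P|-1)=n-1 .$$

Edmonds' theorem (Proposition 2) gives a set $B$ of $n-1$ channels whose functionals $\ell_c$ are independent and whose chosen edges form a spanning tree. The tree gives $|B[K]|\le|K|-1$.

The differentials $d\bar u$ and $d\psi_c$, $c\in B$, are independent, and $n-1-|B[K]|$ channels of $B$ are heard in $K^c$. Lemma 7, applied to $K^c$, gives
$$n-|B[K]|\le|K^c|+\operatorname{out}(K),$$
which is the second inequality in (3). ∎

## 6 Convergence of the protocol

In suitable coordinates, each loop of (6) is a scalar differentiator. The faster loops act on it as measurement noise, and the slower loops act on it as a disturbance.

**Lemma 9.** Under the cut condition, (6) achieves strongly robust EDC of order $m$ for all sufficiently large $\theta$.

*Proof.* Below, $C$ denotes constants that do not depend on $\varepsilon$, $\theta$ or the weight $\beta\ge1$ introduced later. Let $z_{j,\mu}=w_{j,\mu}-(w_j^*)^{(\mu)}$ for $0\le\mu\le m+1$. Assumption 1 gives $|z_{j,m+1}|\le CL$. Every solution considered in Definition 2 satisfies, almost everywhere,
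$$
\dot z_{j,\mu}\in z_{j,\mu+1}-k_\mu\theta_j^{\mu+1}\lceil\hat\sigma_j\rfloor^{\alpha_\mu}+e_{j,\mu},
$$
where $|\hat\sigma_j-\sigma_j|\le C\varepsilon$, $|e_{j,\mu}|\le\varepsilon$ and $e_{j,m}=0$. Define
$$
\zeta_{j,0}=z_{j,0}+\sum_{l>j}(M_+)_{jl}z_{l,0},\qquad \zeta_{j,\mu}=\theta_j^{-\mu}z_{j,\mu}\quad(1\le\mu\le m+1).
$$
For large $\theta$ we have $|\zeta_{j,m+1}|\le1$. By (5), $\sigma_j=\zeta_{j,0}+\sum_{l<j}(M_-)_{jl}\zeta_{l,0}$. Therefore

$$
\dot\zeta_{j,\mu}\in\theta_j\Big(\zeta_{j,\mu+1}-k_\mu\lceil\zeta_{j,0}+\nu_j\rfloor^{\alpha_\mu}+b_{j,\mu}\Big),\tag{8}
$$

where $b_{j,\mu}=\theta_j^{-\mu-1}e_{j,\mu}$ for $\mu\ge1$, and
$$
|\nu_j|\le C\Big(\varepsilon+\sum_{l<j}|\zeta_{l,0}|\Big),\qquad b_{j,0}=\theta_j^{-1}\Big(e_{j,0}+\sum_{l>j}(M_+)_{jl}\dot z_{l,0}\Big).
$$

Let $\rho$ and $\eta$ be as in Proposition 1. Put
$$\rho_j=\rho(\zeta_{j,0},\dots,\zeta_{j,m}),\qquad V=\max_j\beta^{-j}\rho_j .$$
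Such weighted maxima are standard in small-gain theory [27]. Homogeneity gives $|\zeta_{l,\mu}|\le C\rho_l^{m+1-\mu}$ for $\mu\le m$.

Suppose that $V>\beta\varepsilon^{1/(m+1)}$, and let $j$ attain the maximum. Then $\rho_l\le\rho_j/\beta$ for $l<j$, and $\rho_l\le\beta^{2p}\rho_j$ for all $l$. Since $\varepsilon\le1$ and $\rho_j\ge V$, we also have $\varepsilon\le\rho_j^{r}/\beta$ for $r=1,\dots,m+1$. It follows that
$$|\hat\sigma_l|\le C(\beta^{2p}\rho_j)^{m+1},\qquad |\dot z_{l,0}|\le C\theta_l(\beta^{2p}\rho_j)^m .$$
As $\theta_l\le\theta_j/\theta$ for $l>j$, we obtain
$$
|\nu_j|\le\frac C\beta\,\rho_j^{m+1},\qquad |b_{j,\mu}|\le C\Big(\frac1\beta+\frac{\beta^{2pm}}\theta\Big)\rho_j^{m-\mu}.
$$

Choose first $\beta$ and then $\theta$ so large that both coefficients are at most $\eta$. Proposition 1 and (8) give $\dot\rho_j\le-\eta\theta_j\le-\eta$.

Where $V>0$, it is locally absolutely continuous in time, and its derivative agrees almost everywhere with that of a maximizing term. Hence

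$$
V(t)\le\max\big\{V(0)-\eta\beta^{-2p}t,\ \beta\varepsilon^{1/(m+1)}\big\}.\tag{9}
$$

This excludes finite escape. For $t\ge T'=\beta^{2p}V(0)/\eta$, it bounds each $|z_{j,\mu}|$ by a fixed multiple of $\varepsilon^{(m+1-\mu)/(m+1)}$. By Lemma 2, $w_j^*=\bar u$ for the output loops. Reading the output adds an error of at most $\varepsilon$, so (2) follows, and with it (R2).

For (R1), take any box $U$ of constant inputs and $\varepsilon_0=1$. Let $\Omega^-$ contain all states with $V\le\beta$ for some $u\in U$, and let $\Omega$ contain $\Omega^-$ in its interior. Since $V$ is bounded on $\Omega\times U$, (9) provides $T$ and $\Omega^+$. ∎

## 7 Main results

**Theorem 1.** For any architecture with $n\ge2$ agents, the following are equivalent.

(i) Some semialgebraic protocol of the form (1) averages robustly.

(ii) The cut condition (3) holds.

(iii) For every $m\ge0$ and every bound $L$ in Assumption 1, some semialgebraic protocol of the form (1) achieves strongly robust EDC of order $m$.

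*Proof.* Lemma 8 shows that (i) implies (ii). Lemma 9 shows that (ii) implies (iii). Finally, (iii) includes (i) by Definition 2. ∎

A set $W$ of vertices of a connected graph $\mathcal G$ is *weakly connected dominating* if the edges with an endpoint in $W$ form a connected spanning subgraph. The least size of such a set is $\gamma_w(\mathcal G)$ [23].

**Theorem 2.** Let $\mathcal G$ be a connected undirected graph with $n\ge2$ vertices. Every protocol of the form (1), semialgebraic or not, that averages robustly over a broadcast architecture on $\mathcal G$ uses at least
$$
n-1+\gamma_w(\mathcal G)
$$
channels. Some broadcast architecture with exactly this many channels supports strongly robust EDC of every order, for every bound $L$ in Assumption 1.

*Proof.* Take $B$ from Lemma 6, and let $W$ be the set of owners of the other channels. Every cut is crossed by one of those channels, and hence by an edge with an endpoint in $W$. Thus $\gamma_w(\mathcal G)\le|W|\le N-(n-1)$.

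Conversely, let $W$ be a weakly connected dominating set of least size. Choose a spanning tree in which every edge has an endpoint in $W$, and call one such endpoint the head of the edge. For each tree edge, give one channel to the endpoint that is not the head, and let $B$ be the set of these channels. Give one further channel to each agent of $W$. The total is $n-1+\gamma_w(\mathcal G)$.

Let $K$ be a cut that induces $k\ge1$ components in the tree. Let $k'$ count the tree edges inside $K$ whose channels leave $K$. Then $|K|-|B[K]|=k+k'$.

Each component has a tree edge to $K^c$. The endpoint of this edge in $K$ either owns its channel or is its head, in which case it owns a further channel. In both cases that channel leaves $K$. These $k$ channels are distinct from one another and from the $k'$ already counted. So (3) holds, and Theorem 1 applies. ∎

In particular, one scalar per agent is possible only if $\gamma_w(\mathcal G)=1$, that is, only if some agent is adjacent to all the others. On the other hand, the smaller color class of a spanning tree shows that $\gamma_w(\mathcal G)\le n/2$. Fewer than $3/2$ scalars per agent therefore suffice on average, at every order $m$.

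**Remark 2.** The bound (R1) on the states cannot be dropped from the lower bounds. If $\mathcal L$ is the graph Laplacian, the protocol $\dot s=y=u-\mathcal Ls$ sends one scalar per agent and satisfies (R2), but $s$ grows linearly when $\bar u\neq0$. This is the mechanism used in [6]. Protocols with external clocks or discrete modes are not of the form (1) and are not covered.

## 8 Examples

**Example 1 (REDCHO under a small offset or delay).** Run REDCHO [1], with its parameters $k_\mu,\theta,\gamma_\mu$, on a $d$-regular graph with equal inputs and equal initial states. Lower every received value by $\varepsilon>0$. There is a solution in which all agents share the same state, governed by
$$
\dot x_\mu=x_{\mu+1}-\gamma_\mu x_\mu+dk_\mu\theta^{\mu+1}\varepsilon^{\alpha_\mu},\qquad x_{m+1}=0 .
$$
Since $y_{i,0}=\bar u-x_0$ and $\alpha_m=0$,
$$
\lim_{t\to\infty}\big(\bar u-y_{i,0}\big)\ge\frac{dk_m\theta^{m+1}}{\gamma_0\cdots\gamma_m}\qquad\text{for every }\varepsilon>0 .
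$$
On a ring, with the parameters of [1, Example 1], the right side is $1.5$. For the inputs $u_i(t)=t$, the same limiting state solves the protocol with no offset and a delay $\varepsilon$ on every link.

**Example 2 (Rings).** Every spanning tree of a ring is a path, so $\gamma_w=\lfloor n/2\rfloor$. The ring of 20 agents in [1, Example 3] thus needs exactly 29 scalars. REDCHO sends 20, and the estimator of [5] sends 40. Collecting partial sums along a spanning tree and relaying the total back takes 37.

**Example 3 (Direction matters).** Consider the directed cycle $1\to2\to3\to4\to1$, where agent $i$ has $q_i$ point-to-point channels to its successor. For $(q_1,\dots,q_4)=(2,2,1,1)$, condition (3) holds when $B$ has one channel on each of the links $12$, $23$ and $34$.

Now let $q_2=q_4=1$. The cut $\{2,3,4\}$ forces $B$ to use the links $23$ and $34$. The cut $\{4,1,2\}$ forces it to use $41$ and $12$. This contradicts $|B|=3$. Hence no semialgebraic protocol averages robustly, however large $q_1$ and $q_3$ are.

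## 9 Conclusions

For finite-dimensional, time-invariant protocols with bounded states and small reading errors, we found the least number of broadcast scalars on every connected undirected graph. For semialgebraic protocols, we characterized all admissible sets of channels. In both cases, the channels needed to average constants already allow exact tracking of any order.

The protocol (6) is designed for a known, fixed architecture, and its gains grow geometrically along the hierarchy. After a change of network it must be redesigned, although its states need no reinitialization. It remains open whether the cut condition is necessary without the semialgebraic assumption, and what the exact count is for vector inputs.

## Appendix A. The scalar differentiator

**Proposition 1.** For each $m\ge0$ there are gains $k_0,\dots,k_m>0$, a constant $\eta>0$, and a continuous positive definite function $\rho$ on $\mathbb R^{m+1}$ with the following properties. The function $\rho$ is $C^1$ away from the origin, and it is homogeneous of degree $1$ when $\zeta_\mu$ has weight $m+1-\mu$. Moreover,
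$$
\sum_{\mu=0}^m\frac{\partial\rho}{\partial\zeta_\mu}\Big(\zeta_{\mu+1}-k_\mu\lceil\zeta_0+\nu\rfloor^{\alpha_\mu}+b_\mu\Big)\le-\eta
$$
whenever $\rho>0$, $|\zeta_{m+1}|\le1$, $|\nu|\le\eta\rho^{m+1}$ and $|b_\mu|\le\eta\rho^{m-\mu}$, for every value of $\lceil0\rfloor^0$ in $[-1,1]$.

*Proof.* For $\nu=b_\mu=0$, the terms in parentheses define the error inclusion of Levant's differentiator. It is homogeneous of degree $-1$, and it is globally finite-time stable for suitable gains [21]. By [22, Theorem 4.24], it has a homogeneous $C^1$ Lyapunov function whose derivative is strictly negative away from the origin. Let $\rho$ be the power of this function that has degree $1$.

On the compact set $\{\rho=1\}$, the left side is bounded above by a negative constant. By upper semicontinuity, this remains true for small $\nu$ and $b_\mu$. Homogeneity extends the bound to all $\rho>0$. ∎

## Appendix B. Matroids and semialgebraic sets

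**Proposition 2** (see [24]).

(a) *Rado.* Subsets $X_1,\dots,X_k$ of a finite matroid with rank $r$ have distinct representatives forming an independent set if and only if $r(\bigcup_{j\in I}X_j)\ge|I|$ for all $I\subseteq\{1,\dots,k\}$.

(b) *Edmonds.* For two matroids on the same finite set, with ranks $r_1$ and $r_2$, the largest common independent set has size $\min_Z\,(r_1(Z)+r_2(Z^c))$, where $Z^c$ is the complement of $Z$ in that set.

**Proposition 3** (see [25]).

(a) Sets defined from semialgebraic sets by first-order formulas are semialgebraic.

(b) A semialgebraic family of nonempty sets has a semialgebraic selection.

(c) A semialgebraic map on an open set is $C^1$ on a dense open subset.

(d) Semialgebraic maps do not increase dimension. The set of values whose fibers have dimension $k$ is semialgebraic, and, if it is nonempty, the dimension of its preimage exceeds its own by $k$.

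(e) The frontier $\overline X\setminus X$ of a nonempty semialgebraic set $X$ has dimension less than $\dim X$.
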